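# A Converse to the Margin Analysis of LVQ for Rotation-Invariant Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The margin analysis of *Learning Vector Quantization* (LVQ) shows that a few prototypes with a large hypothesis margin generalize in any dimension. We prove a converse. Consider any family of noise-free binary tasks in the Euclidean unit ball, and let $d$ be its VC dimension after allowing rotations and irrelevant features, up to total norm 3. Then a single prototype-based rule classifies every task in the family exactly, using $O(d^2\log d)$ of the task's examples as prototypes, with hypothesis margin $1/\mathrm{poly}(d)$. The family can also be learned online with $O(d^2\log d)$ mistakes on instances of norm at most 2. The exponent 2 is optimal in both bounds. The rule need not be efficiently computable. If one insists on the nearest-prototype rule, $2^{O(d)}$ prototypes suffice after adding one coordinate, and exponentially many can be necessary. Hence, in this setting, a family has a dimension-free generalization bound if and only if it is a large-margin LVQ class.

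## 1 Introduction

Crammer, Gilad-Bachrach, Navot and Tishby [1] explained the success of Kohonen's LVQ [2] through the *hypothesis margin*, the distance by which all prototypes can be moved without affecting a prediction. Their generalization bound depends on this margin and on the number of prototypes, and it holds in every dimension. Dimension-free bounds are now known for many other models, including deep networks [4] and Lipschitz functions of a linear map with bounded Frobenius norm [5]. Each such result gives a sufficient condition. We ask whether the condition of [1] is also necessary: can a problem be learned independently of the dimension for a reason other than prototypes and margins?

Earlier work suggests that it can. Margin bounds are known to be tight within particular models [5, 6], but this says nothing about other models. Most classes of small VC dimension have no linear embedding with a large margin [7]. Ashlagi, Livni, Moran and Waknine [8] recently constructed margin-learnable classes that do not embed in any Banach space in which linear classification is learnable. Alon, Hanneke, Holzman and Moran [9] studied *partial* concept classes, the natural language for assumptions such as margin. They showed that such a class can have VC dimension 1 and yet no sample compression scheme of bounded size. Even for total classes, the general scheme of Moran and Yehudayoff [11] has size exponential in the VC dimension.

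We show that one symmetry changes the answer. The learner is not told how the data are oriented, and the data may carry irrelevant features of bounded norm. This is the position of any rotation-invariant algorithm, such as LVQ or an SVM with a Gaussian kernel. Ng [10] used rotation invariance to prove a lower bound for one linear task. We use it to determine the structure of all learnable families, with no assumption of margin, smoothness or parametric form.

**Summary of the Results** Section 2 defines the dimension $d$ of a family, and section 3 extends the hypothesis margin to general prototype-based rules, as proposed at the end of [1]. Section 4 contains the main results. A margin for any such rule bounds $d$ (theorem 1). Conversely, finite $d$ yields a rule with $O(d^2\log d)$ prototypes and an inverse polynomial margin, together with a mistake bound of the same order (theorem 2). The exponent 2 cannot be lowered, either for mistakes or for prototypes chosen among the examples (theorem 3). Section 5 treats the nearest-prototype rule. Proofs are in the appendices.

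## 2 Problem Setting

A *task* is a pair $(A_+,A_-)$ of disjoint subsets of the unit ball of $\mathbb R^n$. Its *examples* are the pairs $(x,y)$ with $y\in\{\pm1\}$ and $x\in A_y$. A *family* $\mathcal F$ is any collection of tasks, possibly with different values of $n$.

The learner sees a rotated copy $w$ of a vector $(x,z)$, where $z$ consists of irrelevant features and may depend on $x$. To treat all dimensions at once we take $w\in\ell_2$. A *concept* of $\mathcal F$ consists of a task and a *contraction*, that is, a linear map $C:\ell_2\to\mathbb R^n$ of operator norm at most 1. It gives $w$ the label $y$ if $Cw\in A_y$, and is undefined elsewhere. This matches the informal description, because $w\mapsto(Cw,(I-C^\top C)^{1/2}w)$ is an isometry.

**Definition 1** *The dimension $d(\mathcal F)$ is the largest number of instances of norm at most 3 on which the concepts of $\mathcal F$ realize all labelings.*

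By [9], distribution-free learning of these concepts to a fixed small error takes $\Theta(d(\mathcal F))$ examples. In particular, a rotation-invariant algorithm that learns $\mathcal F$ in the presence of irrelevant features needs $\Omega(d(\mathcal F))$ examples.

The usual Euclidean margin bounds are bounds on $d(\mathcal F)$. They concern functions $f(Wx)$ with a constraint on the Frobenius norm, spectral norm or Euclidean row norms of $W$, and replacing $W$ by $WC$ preserves each of these constraints.

We write $D(\mathcal F)$ for the *Littlestone dimension* on instances of norm at most 2. This is the largest depth of a complete binary tree of such instances in which every branch agrees with some concept. It equals the optimal mistake bound of a deterministic online learner [12, 9]. The constants 2 and 3 have not been optimized.

## 3 Margins

A *prototype rule* $\varphi$ receives a finite list $\mu=(\mu_1,\dots,\mu_k)$ of labeled prototypes and an instance $w$. Its prediction $\varphi(\mu,w)$ may depend only on the labels and on the inner products $\langle\mu_i,\mu_j\rangle$ and $\langle\mu_i,w\rangle$. The nearest-prototype rule, voting among several nearest prototypes, and Gaussian Parzen windows all have this form.

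**Definition 2** *Labeled prototypes $\mu$ in the unit ball of $\mathbb R^n\subset\ell_2$ realize a task with hypothesis margin $\theta$ under $\varphi$ if*
$$\varphi(\hat\mu,x+z)=y$$
*for every example $(x,y)$, every $z\perp\mathbb R^n$ with $\|x+z\|\le3$, and every list $\hat\mu$ in $\ell_2$ with the same labels and $\max_i\|\hat\mu_i-\mu_i\|\le\theta$.*

For the nearest-prototype rule in section 5 we use the formula of [1]. The hypothesis margin at an example is $\frac12(\delta_--\delta_+)$, where $\delta_+$ and $\delta_-$ are its distances to the nearest correct and the nearest incorrect prototype.

Write $\mathrm{Gram}(x)$ for the matrix of inner products of $x_1,\dots,x_m$, and $\preceq$ for the positive semidefinite (PSD) order. The following standard fact is used throughout.

**Lemma 1** *There is a contraction with $Cw_i=x_i$ for all $i$ if and only if $\mathrm{Gram}(x)\preceq\mathrm{Gram}(w)$.*

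Both conditions say that $\|\sum\alpha_ix_i\|\le\|\sum\alpha_iw_i\|$ for all $\alpha$. Thus a learner that tolerates irrelevant features needs only an *upper bound* on the Gram matrix of the data. We will turn this slack into a margin.

## 4 Margin Based Generalization Bound and Its Converse

We first show that the hypothesis margin controls generalization for every prototype rule.

**Theorem 1** *Fix a prototype rule $\varphi$, an integer $k\ge1$ and $0<\theta\le1$. If every task in $\mathcal F$ is realized under $\varphi$ by at most $k$ prototypes with hypothesis margin $\theta$, then $d(\mathcal F)=O(k^2/\theta^2)$.*

The main result is that every family of finite dimension arises in this way, with only a polynomial loss.

**Theorem 2** *Assume the following:*

- *$\mathcal F$ is any family of tasks.*
- *$d(\mathcal F)\le d$ for an integer $d\ge2$.*
- *$D=D(\mathcal F)$.*

*Then*
$$D=O(d^2\log d).\tag{1}$$
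*Moreover, there is one prototype rule $\varphi$, depending only on $\mathcal F$, under which every task in $\mathcal F$ is realized by at most $D$ of its own examples with hypothesis margin*
$$\theta=\frac1{2(D+1)^2}.\tag{2}$$

The theorem has three consequences. First, whatever argument was used to bound $d(\mathcal F)$, theorem 1 recovers a polynomially related bound from prototypes and margins alone. Second, the family has a sample compression scheme of nearly quadratic size. The scheme uses no side information, works for infinite samples, and tolerates perturbation of the stored points. Third, learning from random examples implies online learning with a polynomial mistake bound. The last two statements are false for general partial classes, even when the VC dimension is 1 [9, 12].

For linear classifiers with margin, the Perceptron's mistake bound has the same order as the VC dimension. One might therefore expect the square in (1) to be an artifact of the proof. It is necessary.

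**Theorem 3** *For every sufficiently large $d$ there are families $\mathcal F_1,\mathcal F_2$ of dimension at most $d$ with the following properties.*

1. *$D(\mathcal F_1)=\Omega(d^2/\log^4d)$.*
2. *Any single rule that classifies each task of $\mathcal F_2$ correctly from a list of that task's examples needs $d^{2-o(1)}$ examples for some task, even if no margin is required.*

The proof places an arbitrary partial class of VC dimension $K$ on a rigid set of $2^K$ unit vectors. On this set, rotations and irrelevant features raise the dimension only to $O(K\log^2K)$.

## 5 Returning to the Nearest Prototype Rule

The rule in theorem 2 is tailored to the family. We now require the rule of LVQ itself.

### 5.1 LVQ with an Adaptive Metric

Matrix LVQ [3] measures distances by $\|v\|_\Lambda=(v^\top\Lambda v)^{1/2}$, where $\Lambda$ is PSD with trace 1. We call this a *normalized metric*.

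**Theorem 4** *Consider a single task with both classes nonempty, and let $d$ be the dimension of the family consisting of this task alone.*

1. *If $d<\infty$, then in some normalized metric at most $2e^{4(d+1)}$ prototypes give every example hypothesis margin at least $1/(2\sqrt{d+1})$.*
2. *If $k$ prototypes give every example hypothesis margin at least $\theta>0$ in some normalized metric, then $d=O(\theta^{-2}\log k)$.*
3. *For the task formed by the spheres of radii 1 and $1/2$ about the origin of $\mathbb R^n$, we have $d=O(n)$. Its margin in any normalized metric is at most $1/(4\sqrt n)$, and a positive margin requires at least $e^{n/8}$ prototypes. The last bound also holds for Euclidean prototypes in any larger space.*

So the margin in part 1 has the optimal order, as does the logarithm of the number of prototypes.

### 5.2 Standard LVQ

**Corollary 1** *For any family $\mathcal F$ the following are equivalent.*

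1. *$d(\mathcal F)<\infty$.*
2. *There are $k$ and $\theta>0$ such that every task, after one zero coordinate is appended, is classified with hypothesis margin at least $\theta$ by at most $k$ Euclidean prototypes in the unit ball.*
3. *There are $\beta,\gamma>0$ such that every task is separated with margin $\gamma$ by a function of norm at most 1 in the Hilbert space of the kernel $e^{\beta\langle x,x'\rangle}$.*

*If $d(\mathcal F)\le d$, then in item 2 one can take $k\le2e^{4(d+1)}$ and $\theta=3/(8(d+1))$.*

In particular, under our symmetry, learnability can always be explained by a linear embedding with margin. In abstract spaces this fails [8].

## 6 Conclusions and Further Research

For noise-free binary classification under rotations and bounded irrelevant features, prototypes with hypothesis margin account for all dimension-free generalization. The loss is polynomial if the prototype rule may be adapted to the family, and can be exponential for the nearest-prototype rule.

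These results concern information rather than computation. The rule in theorem 2 evaluates Littlestone dimensions, and we do not claim that Kohonen's updates find the prototypes of section 5. We also do not know the best margin attainable with nearly quadratically many examples as prototypes, and (2) can probably be improved. Finally, it is natural to ask for a similar converse in the geometry of boosting, where permutations of the features replace rotations.

## A Lemmas on Margins and Rigid Sets

We use the Perceptron bound [23]: if features of norm at most $R$ are separated with margin $\gamma$ by a weight vector of norm at most $B$, the Perceptron makes at most $R^2B^2/\gamma^2$ updates. We also use the fact that a mistake bound is an upper bound on the size of a shattered set.

The first lemma combines the Perceptron with the branching technique of [18].

**Lemma 2** *Let $\Psi$ be a finite set of maps $\mathbb R^r\to\{\pm1\}$, let $E$ be a finite nonempty set of unit vectors in $\mathbb R^r$, and let $B,\gamma>0$. Consider labeled sequences $(w_t,y_t)$ with $\|w_t\|\le3$ for which there are $\psi\in\Psi$ and a linear map $W$ with $\|W\|_F\le B$ such that, for all $t$ and $p$,*
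$$\psi(p)\ne y_t\ \Longrightarrow\ \max_{e\in E}\langle e,Ww_t-p\rangle\ge\gamma.$$
*Some online learner makes $O(\log|\Psi|+(B/\gamma)^2\log(2|E|))$ mistakes on every such sequence.*

**Proof:** An expert is a pair $(\psi',\hat W)$ and predicts $\psi'(\hat Ww_t)$. Start with the experts $(\psi',0)$, each of weight $1/|\Psi|$, and predict by weighted majority. After a mistake, replace each wrong expert by the experts $(\psi',\hat W+\frac\gamma9ew_t^\top)$ for $e\in E$. Give each of them a $1/(2|E|)$ fraction of the old weight. The total weight is then multiplied by at most $3/4$.

Follow the descendants of $(\psi,0)$, always choosing the direction $e$ supplied by the assumption. Each replacement lowers $\|W-\hat W\|_F^2$ by at least $2\gamma^2/9-\gamma^2/9=\gamma^2/9$. So this line is replaced at most $9B^2/\gamma^2$ times. After $M$ mistakes we therefore have $(3/4)^M\ge|\Psi|^{-1}(2|E|)^{-9B^2/\gamma^2}$. □

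The next lemma is a case of the dual Sudakov inequality [19].

**Lemma 3** *A subset of the unit ball whose pairwise distances in a normalized metric exceed $\tau$ has at most $2e^{4/\tau^2}$ points.*

**Proof:** Let $U=\{v:\|v\|_\Lambda\le\tau/2\}$ and let $\nu=N(0,\tau^2I/8)$. Markov's inequality gives $\nu(U)\ge1/2$. Since $U$ is symmetric, $\nu(p+U)\ge e^{-4\|p\|^2/\tau^2}\nu(U)$. The translates of $U$ by the given points are disjoint, and the bound follows. □

The lower bounds use the following set.

**Lemma 4** *For every large $K$ there is a set $S$ of $2^K$ unit vectors in $\mathbb R^n$, with $n=O(K)$, such that for $M=50n$:*

1. *Distinct points of $S$ have inner product at most $1/2$.*
2. *There are no instances $w_1,\dots,w_M$ of norm at most 3 and contractions $C_1,\dots,C_{50}$ for which the $50M$ vectors $C_iw_t$ are distinct points of $S$.*

**Proof:** Take $n=c_0K$ for a large integer constant $c_0$, and draw the points independently from $\{\pm1/\sqrt n\}^n$. By Hoeffding's inequality, property 1 fails with probability at most $4^Ke^{-n/8}$.

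Choose an ordered list of $50M$ different draws and stack them in groups of 50. This gives the columns $X_t$ of an $M\times M$ matrix $X$ with independent entries. Its singular values $s_j$ satisfy
$$\sum_js_j^2=50M,\qquad \mathbb E\sum_js_j^4=\sum_{t,t'}\mathbb E\langle X_t,X_{t'}\rangle^2\le2500M+\frac{50M^2}n=5000M.$$
Let $\|X\|_*=\sum_js_j$. Hölder's inequality gives $\|X\|_*\ge(\sum s_j^2)^{3/2}(\sum s_j^4)^{-1/2}$, so by Jensen's inequality $\mathbb E\|X\|_*\ge5M$.

Talagrand's inequality says that a convex $L$-Lipschitz function of independent signs deviates from its mean by $u$ with probability $O(e^{-cu^2/L^2})$, for an absolute $c>0$ [20]. The function $\|X\|_*$ is convex in the signs, with $L=\sqrt{M/n}=\sqrt{50}$. Hence
$$\Pr[\|X\|_*\le3M]=O(e^{-4cM^2/50}).$$
There are at most $2^{50KM}$ lists, and $M=50c_0K$. For large $c_0$, with positive probability property 1 holds and every list has $\|X\|_*>3M$.

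Suppose property 2 fails. Then one of these matrices factors as $X=CW$, where $C$ stacks the 50 contractions and $W$ has columns $w_t$. Since $\|C\|_F^2\le50n=M$ and $\|W\|_F^2\le9M$, we get $\|X\|_*\le\|C\|_F\|W\|_F\le3M$, a contradiction. □

## B Analysis of Prototype Rules

### B.1 Proof of Theorem 1

Fix a $\theta/2$-net of the unit ball of $\mathbb R^k$ with at most $(5/\theta)^k$ points. Each labeled list $\nu$ of at most $k$ net points defines a map $\psi_\nu(p)=\varphi(\nu,p)$ on $\mathbb R^k$. Let $\Psi$ be the set of these maps, so $\log|\Psi|=O(k^2\log(5/\theta))$.

Take a task and its prototypes $\mu$. Let $V$ be a $k$-dimensional subspace containing them, and let $Q:\ell_2\to\mathbb R^k$ be the projection on $V$ in orthonormal coordinates. Choose net points $\nu_i$ within $\theta/2$ of $Q\mu_i$. We claim that for every example $(x,y)$,
$$\|p-Qx\|\le\theta/2\ \Longrightarrow\ \psi_\nu(p)=y.\tag{3}$$

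Put $\delta=\|p-Qx\|\le1/2$ and $x'=x+Q^\top(p-Qx)$. Take a unit vector $e$ orthogonal to $V$ and to $\mathbb R^n$. Set
$$w=x+2e,\qquad w'=x'+be,\qquad b=\sqrt{4+\|x\|^2-\|x'\|^2}.$$
Since $|b^2-4|\le2.5\delta$, we have $|b-2|\le\delta$. Thus $\|w-w'\|\le\sqrt2\delta$, while $2\le\|w\|=\|w'\|\le3$. A planar rotation $O$ with $Ow=w'$ therefore has $\|O-I\|\le\delta\le\theta/2$.

The prototypes $\hat\mu_i=O^\top Q^\top\nu_i$ lie within $\theta$ of $\mu_i$. They have the same Gram matrix as $\nu$, and $\langle\hat\mu_i,w\rangle=\langle\nu_i,Qw'\rangle=\langle\nu_i,p\rangle$. Hence $\psi_\nu(p)=\varphi(\hat\mu,w)=y$, which proves (3).

For a concept with contraction $C$, apply lemma 2 with $W=QC$, $B=\sqrt k$ and $\gamma=\theta/4$, taking for $E$ a $1/2$-net of the unit sphere with at most $5^k$ points. The resulting mistake bound is $O(k^2/\theta^2)$. □

### B.2 Proof of Theorem 2

The proof has two parts. In the first, random projection [13] and the one-inclusion predictor [14] give a small random set of hypotheses, and such a set bounds the Littlestone dimension, as in [15]. What makes this work without a margin is lemma 1, which absorbs both the projection and the rounding into irrelevant features. The second part is a robust form of compression by mistakes [16].

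**The mistake bound.** Put $m=20d$. For an $m\times m$ PSD matrix $G$, let $H(G)\subseteq\{\pm1\}^m$ consist of the label vectors of all sequences of examples that come from one task and satisfy $\mathrm{Gram}(x)\preceq G$. If the diagonal entries of $G$ are at most 9, then $G$ is the Gram matrix of instances of norm at most 3. Lemma 1 then gives $\mathrm{VC}(H(G))\le d$.

The one-inclusion theorem [14] provides, for each $H\subseteq\{\pm1\}^m$ of VC dimension at most $d$, a rule that predicts any one coordinate from the others and errs on at most $d$ coordinates of each vector in $H$. Fix such a rule for each $H$.

Consider a shattered tree of finite depth $T$ whose instances have norm at most 2. Its nodes lie in some $\mathbb R^N$. Let $J$ be an $r\times N$ matrix of independent $N(0,1/r)$ entries. For a suitable $r=O(m)$ and any fixed subspace of dimension at most $m$, with probability at least $0.95$ all $v$ in that subspace satisfy [20]
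$$0.9\|v\|\le\|Jv\|\le1.1\|v\|.\tag{4}$$
Let $Y$ be a $1/(10\sqrt m)$-net inside the ball of radius $2.2$ in $\mathbb R^r$, with $\log|Y|=O(m\log m)$. Let $\pi(w)$ be the point of $Y$ nearest to $Jw$.

Suppose $w_1,\dots,w_m$ are nodes labeled by one concept, $x_i=Cw_i$, and (4) holds on the span of these nodes. Then for all $\alpha$,
$$\Big\|\sum\alpha_ix_i\Big\|\le\Big\|\sum\alpha_iw_i\Big\|\le\frac1{0.9}\Big(\Big\|\sum\alpha_i\pi(w_i)\Big\|+\frac{\|\alpha\|}{10}\Big).$$
Squaring and using $(a+b)^2\le1.1a^2+11b^2$ gives
$$\mathrm{Gram}(x)\preceq G:=1.5\,\mathrm{Gram}(\pi(w))+I.$$
So the true label vector belongs to $H(G)$. The diagonal entries of $G$ are always at most $1.5\cdot2.2^2+1<9$.

Given $m-1$ labeled instances and a test instance, shuffle the $m$ positions at random, form $G$, and apply the rule for $H(G)$. Suppose the instances are independent draws from a distribution on nodes, labeled by one concept. The test position is uniform given the shuffled sample, so the error probability, including the choice of $J$, is at most $0.05+d/m=0.1$.

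Average the prediction over the shuffle. For fixed $J$, each training set now defines a function $h$ with values in $[-1,1]$. This function depends only on the labels and on the rounded training points. It therefore belongs to a set $\mathcal H_J$ of at most $(2|Y|)^m$ functions.

A branch $\sigma\in\{\pm1\}^T$ of the tree has nodes $z_1,\dots,z_T$, where $z_t$ depends only on $\sigma_1,\dots,\sigma_{t-1}$. Applying the error bound to the uniform distribution on this branch gives, for every $\sigma$,
$$\mathbb E_J\max_{h\in\mathcal H_J}\frac1T\sum_t\sigma_th(z_t)\ge0.8.$$
Now fix $J$ and let $\sigma$ be uniform. Each sum is a martingale with increments bounded by 1. By the Azuma–Hoeffding bound on its moment generating function, the expectation of the maximum over $h$ is at most $\sqrt{2m\ln(2|Y|)/T}$. Hence $T\le4m\ln(2|Y|)=O(d^2\log d)$, which proves (1).

**A potential on Gram matrices.** For a $t\times t$ PSD matrix $G$ and labels $\mathbf y\in\{\pm1\}^t$, choose $w_1,\dots,w_t$ with Gram matrix $G$. Let $\Phi(G,\mathbf y)$ be the Littlestone dimension, on instances of norm at most 2, of the concepts that give these vectors the labels $\mathbf y$. If there is no such concept, set $\Phi=-1$. By rotation invariance the choice of vectors does not matter. For $t=0$ we have $\Phi=D$. We need two properties.

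*Monotonicity.* If $G\preceq G'$, then $\Phi(G,\mathbf y)\le\Phi(G',\mathbf y)$. To see this, realize $G'$ by vectors $(w_i,v_i)\in\ell_2\oplus\ell_2\cong\ell_2$ with $\mathrm{Gram}(v)=G'-G$. Replace each node $z$ of a shattered tree by $(z,0)$, and compose each contraction with the projection on the first summand.

*Splitting.* Let $G'$ be a PSD extension of $G$ by one row and column, with new diagonal entry at most 4. If $\Phi(G,\mathbf y)\ge0$, then at least one of $\Phi(G',(\mathbf y,+1))$ and $\Phi(G',(\mathbf y,-1))$ is smaller than $\Phi(G,\mathbf y)$. Otherwise the new vector, whose norm is at most 2, would be the root of a deeper shattered tree.

**Choosing the prototypes.** For a list $P$ of vectors, let $\Gamma(P)$ be its Gram matrix with every diagonal entry replaced by 1. For vectors in the unit ball, $\Gamma(P)\succeq\mathrm{Gram}(P)$. Put
$$\Delta=\frac3{D+1},\qquad\lambda_t=3-t\Delta\quad(0\le t\le D+1).$$

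Fix a task and start from the empty list. Given a list $P_t$ of $t$ examples with labels $\mathbf y$, let $r_t=\Phi(\Gamma(P_t)+\lambda_tI,\mathbf y)$. If some example $(x,y)$ satisfies
$$\Phi\big(\Gamma(P_t,x)+\lambda_{t+1}I,(\mathbf y,y)\big)<r_t,$$
append it to the list. Otherwise stop. By lemma 1 the left side is nonnegative. Since $r_0=D$ and $r_t$ strictly decreases, the process stops with a list $\mu=P_k$, where $k\le D$.

Let $(x,y)$ be any example, and let $G$ be any symmetric matrix with
$$\Gamma(\mu,x)+\lambda_{k+1}I\preceq G\preceq\Gamma(\mu,x)+\lambda_kI.\tag{5}$$
The stopping condition and monotonicity give $\Phi(G,(\mathbf y,y))\ge r_k$. In particular this holds at the upper end of (5), where the last diagonal entry is $1+\lambda_k\le4$. By splitting, the label $-y$ has potential below $r_k$ at the upper end. By monotonicity the same is true at $G$. Therefore
$$\Phi(G,(\mathbf y,y))>\Phi(G,(\mathbf y,-y)).\tag{6}$$

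**The rule.** Given $k\le D$ prototypes $\hat\mu$ with labels $\mathbf y$ and an instance $w$, form
$$G=\Gamma(\hat\mu,w)+(\lambda_k-\Delta/2)I$$
and predict the label $y'$ that maximizes $\Phi(G,(\mathbf y,y'))$. Predict $+1$ if there is a tie, if $G$ is not PSD, or if $k>D$. This is a prototype rule, and it depends only on $\mathcal F$.

Let $w=x+z$ and $\hat\mu$ be as in definition 2, with $\theta$ given by (2). We have $\Gamma(\mu,w)=\Gamma(\mu,x)$. Replacing $\mu$ by $\hat\mu$ leaves the diagonal unchanged and changes each other entry by at most $3\theta$. The change therefore has operator norm at most $3\theta k\le\Delta/2$. So (5) holds, and by (6) the prediction is correct. □

### B.3 Proof of Theorem 3

A *disambiguation* of a partial class is a set of total functions that contains an extension of each member of the class. We use two theorems of [9].

- A partial class of VC dimension at most $K$ on $b\ge2$ points has a disambiguation of size $b^{O(K\log b)}$.
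- There are partial classes $H_b$ of VC dimension 1 on $b$ points whose smallest disambiguation has size $N_b\ge b^{(\log b)^{1-o(1)}}$.

**Lemma 5** *Let $S$ be the set of lemma 4, and let $\mathcal F$ be a partial class on $S$ of VC dimension at most $K$, viewed as a family of tasks. Then $d(\mathcal F)=O(K\log^2K)$.*

**Proof:** Suppose $w_1,\dots,w_m$ have norm at most 3 and are shattered. For each labeling $\sigma$, fix a task and a contraction $C_\sigma$ that realize it, and write $x^\sigma_t=C_\sigma w_t\in S$. We first show that all these sequences are largely determined by a few of them, and then we count.

Put $q=50M\binom{100}{50}=O(K)$. Given a list of *reference* labelings, let $L_t$ be the set of their points at position $t$. Call $\sigma$ *explained* if there is a set $Z\subseteq S$ of at most $q$ points such that $x^\sigma_t\in L_t\cup Z$ for at least $m/2$ positions $t$. Start with no references, and keep adding an unexplained labeling as a new reference.

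We claim that this stops with fewer than 100 references. Suppose instead that $\sigma_1,\dots,\sigma_{100}$ were added, and let $|Z|\le q$. For each $i$ there are more than $m/2$ positions $t$ with
$$x^{\sigma_i}_t\notin Z\cup\{x^{\sigma_j}_t:j<i\}.$$
Hence some position $t$ has this property for at least 50 indices $i$. This gives a set $I$ of 50 references whose points at position $t$ are distinct and lie outside $Z$.

Start from $Z=\emptyset$, add these 50 points to $Z$, and repeat. The choice of $q$ allows $M\binom{100}{50}$ rounds, so some set $I$ occurs in $M$ of them. Its 50 contractions map $M$ instances to $50M$ distinct points of $S$. This contradicts lemma 4 and proves the claim.

Now every $\sigma$ is explained by the final references. Write its set $Z$ as a list $z_1,\dots,z_q$, padded arbitrarily with points of $S$. We recover $\sigma$ from four pieces of data.

1. *Which equalities $x^\sigma_t=\ell$ (for $\ell\in L_t$) and $x^\sigma_t=z_a$ hold.* The corresponding inner products are
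$$\langle x^\sigma_t,\ell\rangle=\langle C_\sigma,\ell w_t^\top\rangle,\qquad\langle x^\sigma_t,z_a\rangle=\langle C_\sigma^\top z_a,w_t\rangle.$$
Each is the inner product of the vector $(C_\sigma,C_\sigma^\top z_1,\dots,C_\sigma^\top z_q)$, whose squared norm is at most $n+q$, with a feature of norm at most 3 that does not depend on $\sigma$. The value is 1 in case of equality and at most $1/2$ otherwise. Run the Perceptron, with a constant feature added, until it classifies all these features correctly. It makes $O(n+q)$ updates, and the list of updates determines the pattern. There are at most $m(q+100)$ features, so this takes $O(K\log(mK))$ bits.
2. *The labels of $z_1,\dots,z_q$*, chosen arbitrarily where the task is undefined. This takes $q$ bits.
3. *A total function on $L=\bigcup_tL_t$ that extends the task there.* The set $L$ does not depend on $\sigma$ and has at most $100m$ points. Choosing the function from a fixed disambiguation takes $O(K\log^2(2m))$ bits.
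4. *The labels at the positions where no equality holds.* This takes at most $m/2$ bits.

All $2^m$ labelings are recovered in this way. Hence $m\le m/2+O(K\log^2(mK))$, and so $m=O(K\log^2K)$. □

To prove the theorem, take $K=\lfloor cd/\log^2d\rfloor$ with $c>0$ small enough that lemma 5 gives dimension at most $d$. Choose $K$ disjoint blocks in $S$, each of size $b=\lfloor2^K/K\rfloor$.

Let $\mathcal F_1$ consist of all ways to put a threshold function on each block, with respect to fixed orders. Its VC dimension is $K$. Binary search in one block after another gives a shattered tree of depth $K\lfloor\log_2b\rfloor=\Omega(K^2)$. This proves part 1.

Let $\mathcal F_2$ consist of all ways to put a member of $H_b$ on each block. Its VC dimension is at most $K$. Finding a disambiguation of $H_b$ is a set cover problem on at most $3^b$ elements. The integral optimum of such a problem is at most $1+\ln3^b\le3b$ times the fractional optimum [21]. By linear programming duality, there is a distribution on $H_b$ under which any fixed total function extends the random member with probability at most $3b/N_b$. Drawing the $K$ blocks independently shows that every disambiguation of $\mathcal F_2$ has size at least
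$$(N_b/3b)^K\ge2^{K^{3-o(1)}}.$$

A rule that uses at most $k$ labeled points of $S$ produces at most $(2^{K+1}+1)^k$ functions on $S$. If it handles every task, these functions form a disambiguation. Hence $k\ge K^{2-o(1)}=d^{2-o(1)}$. □

### B.4 Proof of Theorem 4

**Part 1.** We use the theorem of Marcus, Spielman and Srivastava [17]. If $u_1,\dots,u_m$ are independent, finitely supported random vectors with $\sum\mathbb Eu_tu_t^\top=I$ and $\mathbb E\|u_t\|^2\le1$, then $\|\sum u_tu_t^\top\|\le4$ with positive probability. The conclusion also holds when the sum of expectations is $\preceq I$, since the remainder can be filled with deterministic vectors.

Let $m=d+1$. For $a_+\in A_+$ and $a_-\in A_-$, write $u=(a_+-a_-)/2$ and $v=(a_++a_-)/2$. Suppose some finitely supported distribution on such pairs has $\mathbb Euu^\top\preceq I/m$. Applying the cited theorem to $m$ independent copies gives pairs with $\|\sum_tu_tu_t^\top\|\le4$.

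For any signs $\sigma$, the point $x_t^\sigma=v_t+\sigma_tu_t$ has label $\sigma_t$, and
$$\Big\|\sum\alpha_tx_t^\sigma\Big\|^2\le\Big(\Big\|\sum\alpha_tv_t\Big\|+2\|\alpha\|\Big)^2\le3\Big\|\sum\alpha_tv_t\Big\|^2+6\|\alpha\|^2.$$
Thus the single matrix $3\,\mathrm{Gram}(v)+6I$ dominates $\mathrm{Gram}(x^\sigma)$ for all $\sigma$. Its diagonal entries are at most 9, so lemma 1 yields $d+1$ shattered instances, a contradiction.

Consequently every matrix in the closed convex hull of the matrices $uu^\top$ has largest eigenvalue at least $1/m$. Apply the minimax theorem to $\mathrm{tr}(\Lambda X)$, with $X$ in this hull and $\Lambda$ PSD of trace 1. It gives one $\Lambda$ with $u^\top\Lambda u\ge1/m$ for all pairs. With $\tau=1/\sqrt{d+1}$, examples of opposite labels are therefore at $\Lambda$-distance at least $2\tau$.

Take as prototypes a maximal set of examples $p_1,\dots,p_k$ with pairwise $\Lambda$-distances greater than $\tau$. By lemma 3, $k\le2e^{4(d+1)}$. Every example is within $\tau$ of some prototype, which must have its label. So
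$$\delta_+\le\tau,\qquad\delta_-\ge2\tau,\tag{7}$$
and the margin is at least $\tau/2$.

**Part 2.** Let $\nu_i=\Lambda^{1/2}\mu_i$, let $\psi$ be the Euclidean nearest-prototype rule for the $\nu_i$, and let $W=\Lambda^{1/2}C$. Then $\|W\|_F\le1$.

Let $\nu_i$ be the correct prototype nearest to $Ww$. If $\psi(p)$ is wrong, then $p$ is at least as close to some incorrect $\nu_j$ as to $\nu_i$. The margin puts $Ww$ at distance at least $\theta$ from their bisector, on the side of $\nu_i$. Hence $\langle e,Ww-p\rangle\ge\theta$ for the unit vector $e$ along $\nu_i-\nu_j$. Apply lemma 2 with $|\Psi|=1$ and $|E|\le k^2$.

**Part 3.** For this task, $\|Cw\|^2=\langle C^\top C,ww^\top\rangle$ is either 1 or $1/4$. Since $\|C^\top C\|_F\le\sqrt n$ and $\|ww^\top\|_F\le9$, the Perceptron bound gives $d=O(n)$.

If $x$ is a unit eigenvector for the least eigenvalue of $\Lambda$, then $x$ and $x/2$ have opposite labels and are at $\Lambda$-distance at most $1/(2\sqrt n)$. By the triangle inequality, the margin is at most half of this distance.

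Finally, suppose the margin is positive, and consider a closed Voronoi cell that meets the outer sphere. Its intersection with $\mathbb R^n$ is convex and misses the inner sphere, so it misses the whole inner ball. It therefore lies in a halfspace $\langle e,x\rangle\ge1/2$ with $\|e\|=1$. Such a halfspace contains at most an $e^{-n/8}$ fraction of the outer sphere [22], so there are at least $e^{n/8}$ cells. □

### B.5 Proof of Corollary 1

**1 implies 2.** A task with an empty class is trivial. For any other task take $\Lambda$, $\tau$ and $p_i$ as in (7), and define
$$\mu_i=\Big(\Lambda p_i,\ \sqrt{p_i^\top(\Lambda-\Lambda^2)p_i}\Big)\in\mathbb R^{n+1}.$$
Then $\|\mu_i\|=\|p_i\|_\Lambda\le1$, and
$$\|(x,0)-\mu_i\|^2=\|x-p_i\|_\Lambda^2+\|x\|^2-\|x\|_\Lambda^2.$$
By (7), the squared distances to the nearest incorrect and correct prototypes differ by at least $3\tau^2$. Both distances are at most 2, so the margin is at least $3\tau^2/8$.

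**2 implies 3.** Put $s_i(x)=\langle\mu_i,(x,0)\rangle-\|\mu_i\|^2/2$, which is at least $-2$. A margin of $\theta$ means that the best correct score exceeds every incorrect score by at least $2\theta^2$. Let
$$\beta=\frac{\ln(2k)}{2\theta^2},\qquad f=\sum_iy_ie^{\beta s_i},$$
where $y_i$ is the label of $\mu_i$. The incorrect terms add up to at most half of the best correct term, so $yf(x)\ge e^{-2\beta}/2$ on every example. Each term has kernel norm at most 1. Hence $f/k$ has norm at most 1 and margin at least $e^{-2\beta}/(2k)$.

**3 implies 1.** The feature space of the kernel is a weighted direct sum of tensor powers, and a contraction acts as a contraction on each power. So $f\circ C$ has norm at most that of $f$. Instances of norm at most 3 have features of norm at most $e^{9\beta/2}$. The Perceptron bound gives $d(\mathcal F)\le e^{9\beta}/\gamma^2$. □
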